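# The memory cost of tight interval-valued estimation for linearly parameterized systems with drifting parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how tight guaranteed parameter intervals can be when a recursive estimator retains only $B$ bits about past outputs. Noise and parameter drift lie in known intervals, the regressors are exogenous, and the signal-to-noise ratio on a horizon $N$ is at most $N^2$. The estimator may be nonlinear and may reread past regressors at no cost. Its radius is compared, in the worst case, with the minimax radius under unlimited memory. For $n$ parameters with $\ln N\ll n\le N^{o(1)}$ and $B=N^\alpha$, where $0<\alpha<1$ and $1/\alpha$ is not an integer, the best ratio tends to exactly $2^{\lfloor 1/\alpha\rfloor}$. For constant parameters it tends to $2$. On the horizon $N=2^n$, even $2^{\sqrt n}$ bits leave a ratio superpolynomial in $n$, whereas $O(n^3)$ bits give the ratio $3$ for constant parameters.

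## 1. Introduction

Set-membership identification encloses all parameters that are compatible with the data and with given bounds on the uncertainty. The exact enclosure involves the whole data record, so online methods replace it with a simpler outer bound [2, 3]. Bako, Ndiaye and Blanco [1] obtain such a bound by enclosing the error of a reference identifier, such as recursive least squares, in an interval. They trade tightness against complexity through a truncation horizon, intersect successive intervals, and extend the method to parameters with bounded drift.

In their framework the gains and radii are computed from the regressors and the uncertainty bounds alone. Whatever the truncation horizon, past outputs are remembered only through $3n$ numbers: the center and the two intersected endpoints. This suggests asking how much tightness any estimator can achieve if it uses past regressors freely but has limited memory for past outputs.

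We answer this question for exogenous regressors and a signal-to-noise ratio of at most $N^2$. Let $\rho$ be the best worst-case ratio between the radius of a $B$-bit estimator and the minimax radius.

- If $\ln N\ll n\le N^{o(1)}$, $B=N^\alpha$ and $\frac1{k+1}<\alpha<\frac1k$, then $\rho\to2^k$ (Theorem 3). For constant parameters the limit is $2$ for every $\alpha\in(0,1)$. If instead $n\ll\ln N$, the limit is $1$.
- If $N=2^n$ and $B=2^{\sqrt n}$, then $\rho\ge n^{\ln n/(50\ln\ln n)}$ for large $n$ (Theorem 4).
- The lower bound in the first statement persists under persistent excitation, with noise and drift bounds that do not depend on time (Proposition 3).

The closest earlier results known to us concern streaming computation without drift. For polynomially bounded integer data, Woodruff and Yasuda [4] solve $\ell_\infty$ regression within a factor $O(\sqrt{n\ln N})$ using $O(n^2\ln^2N)$ bits; see also [5]. They show that sketching with distortion $o(\sqrt{n/\ln N})$ requires $\Omega(N)$ bits. That bound, like those of [6], comes from forgetting the regressors, so it does not apply when they can be reread. Theorem 4 holds whether or not they can be reread. It shows that under drift, memory and ratio cannot both be polynomial in $n$ and $\ln N$.

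Several of our tools are classical. The upper bounds use the optimality of interpolatory estimates within a factor two [7], the merge-and-reduce scheme [8] (applied to regression in [9]), and the halving algorithm [10]. The lower bound uses the indexing problem [11] on nearly orthogonal vectors, as in [4, 6], arranged in a tree reminiscent of pointer jumping [12]. Our contribution is a construction that forces every estimator to lose the factor two again at each level of the tree.

**Outline.** Section 2 states the problem. Section 3 constructs estimators, and Section 4 proves the lower bounds. Section 5 treats slow drift under persistent excitation, and Section 6 concludes.

**Notation.** Absolute values and inequalities between vectors are taken entrywise. We write $\lg$ for $\log_2$, $\mathbf e_j$ for the coordinate vectors, $I_n$ for the identity matrix and $\mathrm{TV}$ for total variation distance. The radius of an interval is half its width.

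## 2. Problem statement

Consider, for $t=1,\dots,N$, the system

$$y(t)=x(t)^\top\theta^\circ(t)+v(t),\qquad \theta^\circ(t)=\theta^\circ(t-1)+\delta(t), \tag{1}$$

with $y(t)\in\mathbb R$ and $x(t),\theta^\circ(t)\in\mathbb R^n$.

**Assumption 1.** There are known bounds, with $r_v(t)>0$, such that

$$|\theta^\circ(0)|\le r_\theta(0),\qquad|\delta(t)|\le r_\delta(t),\qquad|v(t)|\le r_v(t).$$

This is the model of [1, Section 5] after subtracting the known interval centers. The *design* $\mathcal D^t$ consists of $r_\theta(0)$ and of $x(s),r_v(s),r_\delta(s)$ for $s\le t$. The regressors are exogenous: they are not required to contain past outputs.

A trajectory $\theta(\cdot)$ is *admissible* if it obeys the first two bounds. It is *consistent* with given outputs if the resulting noise also obeys the third. A design has *range* at most $\kappa\ge1$ if $|x(t)^\top\theta(t)|\le\kappa r_v(t)$ for all $t$ and all admissible $\theta$. This is the signal-to-noise ratio mentioned above.

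### 2.1 Preliminaries on interval estimators with finite memory

Define

$$r_i^*(t)=\max\{\theta_i(t):\ \theta\text{ is consistent with }y(1)=\dots=y(t)=0\}. \tag{2}$$

If two trajectories are consistent with the same outputs, half their difference is consistent with zero outputs. Hence the exact interval for $\theta_i^\circ(t)$ has radius at most $r_i^*(t)$, with equality when the outputs vanish. Thus $r_i^*(t)$ is the minimax radius [7].

**Definition 1.** A *$B$-bit interval estimator* is a recursion

$$z(t)=F_t\big(z(t-1),y(t),\mathcal D^t\big)\in\{0,1\}^B,\qquad[\underline\theta(t),\overline\theta(t)]=H_t\big(z(t),\mathcal D^t\big),$$

with $z(0)$ fixed, whose interval contains $\theta^\circ(t)$ whenever Assumption 1 holds. The maps are arbitrary and are defined for all real outputs. The estimator is *$C$-tight* on a class of designs if its $i$th radius never exceeds $Cr_i^*(t)$, for any $i$, any $t$ and any data generated with these designs.

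Any guaranteed finite-precision implementation of the estimators of [1], truncated or not, has this form. We will need two standard facts.

**Lemma 1.** Let $Z\subset\mathbb R^d$ be closed, convex and symmetric, and let $E$ lie in a translate of $KZ$. For $\sigma>0$ there is a set $\mathcal N\subset E$ of at most $(1+2K/\sigma)^d$ points such that $E\subset\mathcal N+\sigma Z$.

*Proof.* Work in the span of $Z$ modulo the largest subspace contained in $Z$. There $Z$ is the unit ball of a norm. Take a maximal $\sigma$-separated subset of $E$ and compare volumes. ∎

**Lemma 2.** Let $s_1,\dots,s_M$ be independent uniform signs, and let $R$ be a finite random variable independent of them. Let $z$ take at most $2^B$ values, and let $P_i^\pm$ be the law of $(R,z)$ given $s_i=\pm1$. Then

$$\frac1M\sum_{i=1}^M\mathrm{TV}(P_i^+,P_i^-)\le\sqrt{2B/M}.$$

*Proof.* Write $I$ for mutual information. Pinsker's inequality and independence give

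$$\tfrac12\sum_i\mathrm{TV}(P_i^+,P_i^-)^2\le\sum_iI(s_i;R,z)\le I(s;R,z)=I(s;z\mid R)\le B\ln2.$$

Apply the Cauchy–Schwarz inequality. ∎

**Problem.** Determine $\rho(n,N,B)$, the infimum of those $C$ for which some $B$-bit estimator is $C$-tight on all designs of length $N$ and range at most $N^2$. Compare it with $\rho_0(n,N,B)$, the same quantity for designs with $r_\delta\equiv0$.

Throughout, $0<\varepsilon\le1$.

## 3. A reference estimator

### 3.1 Hierarchical interpolation

For a time window $W=(s,t]$, write $\theta_W=(\theta(s),\theta(t))\in\mathbb R^{2n}$. Let $Z_W$ be the set of endpoint pairs of paths satisfying

$$|\theta(j)-\theta(j-1)|\le r_\delta(j),\qquad|x(j)^\top\theta(j)|\le r_v(j)\qquad(j\in W).$$

This symmetric polyhedron depends only on the design. If the range is at most $\kappa$, then $\theta_W\in\kappa Z_W$ for every admissible $\theta$. Paths on adjacent windows can be concatenated, so if $W$ is partitioned into windows $W_1,\dots,W_m$, then

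$$\theta_{W_j}\in\lambda Z_{W_j}\text{ for all }j\quad\Longrightarrow\quad\theta_W\in\lambda Z_W. \tag{3}$$

**Theorem 1.** Let $m\ge2$ and $k\ge0$ be integers with $N<m^{k+1}$. On designs of range at most $\kappa$, there is a $(1+\varepsilon)2^k$-tight estimator with

$$B\le(k+1)\,m\,\lceil2n\lg(9\kappa/\varepsilon)\rceil.$$

*Proof.* Put $\sigma=\varepsilon/2$. For each window $W$, use Lemma 1 to fix a set $\mathcal N_W$ of at most $(9\kappa/\varepsilon)^{2n}$ points with $(\kappa+1)Z_W\subset\mathcal N_W+\sigma Z_W$. Define

$$\lambda_0=1+\sigma,\qquad\lambda_{l+1}=2\lambda_l+\sigma,$$

so that $\lambda_l\le(1+\varepsilon)2^l$. A *summary of level $l$* for $W$ is a point $c_W\in\mathcal N_W$ such that $\theta_W^\circ\in c_W+\lambda_lZ_W$. A trajectory *agrees* with the summary if it satisfies the same inclusion.

At time $t$, choose $p$ with $x(t)^\top p=y(t)$, or $p=0$ if $x(t)=0$. For $W=(t-1,t]$ we have $\theta_W^\circ-(p,p)\in Z_W$, and hence $(p,p)\in(\kappa+1)Z_W$. Rounding $(p,p)$ to $\mathcal N_W$ gives a summary of level $0$.

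Whenever $m$ summaries of level $l$ are present, let $W$ be the union of their windows. Choose an admissible $\theta$ agreeing with all of them. One exists, because $\theta^\circ$ does. By (3),

$$(\theta^\circ-\theta)_W\in2\lambda_lZ_W.$$

Rounding $\theta_W$ to $\mathcal N_W$ therefore gives a summary of level $l+1$, which replaces the $m$ others.

The stored windows partition $(0,t]$ and are determined by the base-$m$ digits of $t$. Only levels $0,\dots,k$ occur, with fewer than $m$ summaries each. This gives the bound on $B$.

Output the smallest interval containing $\theta(t)$ for all admissible $\theta$ that agree with the stored summaries. For two such trajectories, $(\theta-\theta')/(2\lambda_k)$ starts in the prior box and has its endpoint pair in $Z_W$ for every stored window. Concatenation gives a trajectory with the same final value that is consistent with zero outputs. By (2), the $i$th radius is at most $\lambda_kr_i^*(t)$. ∎

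### 3.2 Two cases where the losses do not accumulate

The factor $2^k$ can be avoided when the parameters are constant or few.

**Proposition 1.** On designs with $r_\delta\equiv0$ and range at most $\kappa$, there is a $(2+\varepsilon)$-tight estimator with

$$B\le\lceil n\lg(2\kappa/\varepsilon)\lg(13\kappa N)\rceil.$$

*Proof.* Cut each side of the prior box into $\lceil\kappa/\varepsilon\rceil$ equal parts, and call the cell centers *candidates*. Some candidate $\theta'$ satisfies $|x(t)^\top(\theta'-\theta^\circ)|\le\varepsilon r_v(t)$ for all $t$.

Let $p(t)$ be a median of $x(t)^\top\theta$ over the remaining candidates. If $|y(t)-p(t)|\le(1+\varepsilon)r_v(t)$, store nothing and put $\hat y(t)=p(t)$.

Otherwise store $t$, the sign of $y(t)-p(t)$, and the integer multiple $\hat y(t)$ of $r_v(t)$ nearest to $y(t)$. Keep only the candidates for which $x(t)^\top\theta-p(t)$ is nonzero and has the stored sign. This removes at least half of them and preserves $\theta'$.

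There are therefore at most $n\lg(2\kappa/\varepsilon)$ records. Each record slot has at most $2N(2\kappa+4)+1\le13\kappa N$ possible contents.

From the records and the design, the estimator can replay the procedure and recover every $\hat y(s)$, $s\le t$. In both cases $|\hat y(s)-x(s)^\top\theta^\circ|\le(2+\varepsilon)r_v(s)$. Output the smallest interval containing the solutions of these inequalities in the prior box. The half-difference argument bounds its radius by $(2+\varepsilon)r_i^*(t)$. ∎

**Proposition 2.** Under the hypotheses of Theorem 1, put $K=19(k+1)/\varepsilon$. There is a $(1+\varepsilon)$-tight estimator with

$$B\le(k+1)\,m\,K^{2n}\lceil2n\lg(K\kappa)\rceil.$$

*Proof.* Put $\sigma=\varepsilon/(3k+3)$. Let $\Theta_W(\lambda)$ be the set of endpoint pairs of paths on $W$ that fit the actual outputs when the noise and drift bounds are multiplied by $\lambda$. Use the schedule of Theorem 1, but let a summary of level $l$ be a set $S_W$ with

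$$\theta_W^\circ\in S_W\subset\Theta_W\big(1+3(l+1)\sigma\big).$$

To form it, let $E$ consist of the pairs $\theta_W$ of admissible trajectories that fit the new output (if $l=0$) or the $m$ summaries being merged. By concatenation,

$$\theta_W^\circ\in E\subset\Theta_W(1+3l\sigma)\subset\theta_W^\circ+3Z_W.$$

By Lemma 1, at most $K^{2n}$ points of $E$ cover $E$ to within $\sigma Z_W$. Round them to a fixed $\sigma$-net of $\kappa Z_W$, of size at most $(K\kappa)^{2n}$, and store the results. Let $S_W$ be the union of the sets $c+2\sigma Z_W$ over the stored points $c$. Then $E\subset S_W\subset E+3\sigma Z_W$, which gives the required inclusion.

Finally, $S_W-S_W\subset2(1+\varepsilon)Z_W$ at every level. The last paragraph of the proof of Theorem 1 therefore applies with $1+\varepsilon$ in place of $\lambda_k$. ∎

## 4. A lower bound for all interval estimators

### 4.1 Derivation of the bound

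We construct experiments that determine a quantity accurately, but that look like a single very noisy measurement to an estimator with $B$ bits. Fix $B\ge1$.

A *probe* is a stretch of design of fixed length. It involves some auxiliary parameters and a *target* $\omega$, which is a linear form in other parameters and enters only the last regressor. The auxiliary parameters are constant except at prescribed *resets*, where they may jump. The regressors depend on finitely many random choices, whose list is the *label*. The estimator sees each choice only when it appears in a regressor.

**Definition 2.** A probe has *type* $(r,G,\eta)$ if the following hold.

- **(P1)** For every label, zero outputs imply $|\omega|\le r$ at the last instant.
- **(P2)** For every *center* $c\in\mathbb R$ and *offset* $a\in[-G,G]$, there is a random output string $Y(c,a)$, depending on the label and on fresh coin tosses. It is always consistent with $\omega=c+a$ and with auxiliary parameters bounded in absolute value by $|c|+3G$.
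- **(P3)** Fix any $B$-bit update maps, target, preceding design and initial memory. For all $c,a,a'$, the laws of (label, final memory) under $Y(c,a)$ and $Y(c,a')$ are within total variation $\eta$.

The *elementary probe* is one measurement of $\omega$ with noise bound $1$. With $Y(c,a)=c$, it has type $(1,1,0)$.

We use (P3) through the following *substitution rule*. Suppose that a probe is part of a longer experiment whose other labels and outputs are independent of it. Then changing its offset changes the law of (all labels, final memory) by at most $\eta$. Indeed, after conditioning on the other labels and outputs, that pair is a function of the pair in (P3).

**Lemma 3.** Suppose a probe of length $L$ has type $(r,G,\eta)$. Let $k\ge1$ and $M\ge2$ be integers, let $0<\sigma\le1/3$ and $0<\tau\le1$, and put $b=\lceil4^{k+2}\sigma^{-2}\ln M\rceil$. Then there is a probe of length at most $2M^kL$, with $k(b+1)$ more auxiliary parameters, of type

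$$(r',G',\eta')=\Big(r+k\tau,\ \ \frac{2^kG}{1+\sigma},\ \ 2M^k\eta+2^k\sqrt{2B/M}\Big). \tag{4}$$

*Proof.* Put $\mu=\sigma2^{-k-1}$. There are unit vectors $u_1,\dots,u_M\in\mathbb R^b$ with $|u_i^\top u_j|\le\mu$ for $i\ne j$. Indeed, by Hoeffding's inequality, independent random vectors with entries $\pm b^{-1/2}$ fail with probability at most $M(M-1)e^{-b\mu^2/2}<1$.

Let $\mathcal P_0$ be the given probe. For $l=1,\dots,k$, introduce parameters $(\phi_l,\psi_l)\in\mathbb R\times\mathbb R^b$. The probe $\mathcal P_l$ with target $\omega$ proceeds as follows.

1. Reset $(\phi_l,\psi_l)$ at the first instant.
2. Run $M$ independent copies of $\mathcal P_{l-1}$, called its children, with targets $\omega_i=\phi_l+u_i^\top\psi_l$. They all reuse the same auxiliary parameters.
3. Draw $J$ uniformly from $\{1,\dots,M\}$, and make a *closing measurement* of $\omega_J-\omega$ with noise bound $\tau$.

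Thus $\mathcal P_k$ is an $M$-ary tree whose leaves are copies of $\mathcal P_0$. The lengths satisfy $L_l=ML_{l-1}+1$, so $L_k\le2M^kL$.

*Proof of (P1).* A zero closing output gives $|\omega|\le|\omega_J|+\tau$. Induction gives $|\omega|\le r+k\tau$ at the root.

*Proof of (P2).* Put $h=G/(1+\sigma)$. We assign to each node of level $l$ a triple $(c,a,e)$ with $|a|\le2^lh$, so that its target equals $c+a+e$. The root receives the prescribed center and offset, with $e=0$.

At a node of level $l\ge1$, put $w=2^{l-1}h$. Draw independent uniform signs $s_1,\dots,s_M$, and overwrite $s_J$ with the sign of $a$, taken as $+1$ if $a=0$. Set

$$\phi_l=c+e,\qquad\psi_l=a\,u_J.$$

Give child $i$ the center $c_i=c+s_iw$, together with

$$(a_i,e_i)=\begin{cases}(a-s_Jw,\ e),&i=J,\\(-s_iw,\ e+a\,u_i^\top u_J),&i\ne J.\end{cases} \tag{5}$$

Then $|a_i|\le w$ and $\omega_i=c_i+a_i+e_i$. Also, $\omega_J$ equals the target of the node, so we may set the closing output to zero.

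At a leaf, $|a|\le h$ and $|e|\le\mu h\sum_{l=1}^k2^l\le\sigma h$. Hence $|a+e|\le G$, and we may feed the leaf the string $Y(c,a+e)$. This defines the output string of $\mathcal P_k$, and it is consistent with the prescribed target.

Every center is within $(2^k-1)h$ of the root center $c$. The new parameters are therefore bounded by $|c|+G'$, and those of the leaves by $|c|+G'+3G$. Since $G'\ge3G/2$, both bounds are at most $|c|+3G'$.

*Proof of (P3).* Define *ideal* strings by feeding every leaf $Y(c,0)$ instead of $Y(c,a+e)$. They serve only for comparison and need not be consistent with any trajectory. Condition on all indices and signs in the tree, and apply the substitution rule to one leaf at a time. Passing to the ideal string changes the law of (label, final memory) by at most $M^k\eta$.

The ideal string of a node of level $l$ does not depend on $e$, so we denote it by $\tilde Y_l(c,a)$. Let $\eta_l$ be the supremum of the distances in (P3) for these strings, over offsets in $[-2^lh,2^lh]$. Clearly $\eta_0=0$. We claim that

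$$\eta_l\le2\eta_{l-1}+\sqrt{2B/M}. \tag{6}$$

Consider the *neutral experiment*, in which no sign is overwritten and every child $i$ receives $\tilde Y_{l-1}(c+s_iw,-s_iw)$. By (5), the string $\tilde Y_l(c,a)$ differs from the neutral experiment conditioned on $s_J=\operatorname{sign}a$ only in the offset of child $J$. Condition on $J$ and the signs of this node, and apply the substitution rule. The two resulting laws are within $\eta_{l-1}$.

It remains to compare the conditionings $s_J=1$ and $s_J=-1$ of the neutral experiment. Let $R$ collect the labels of the children, and let $z$ be the memory just before the closing measurement. The signs are independent of $R$. The index $J$ has not yet been used, so it is independent of $(s,R,z)$. The two conditional laws of $(J,R,z)$ are therefore at distance

$$\frac1M\sum_i\mathrm{TV}(P_i^+,P_i^-)\le\sqrt{2B/M}$$

by Lemma 2. The closing output is zero in both cases, so the last update cannot increase this distance. The triangle inequality proves (6).

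Hence $\eta_k\le2^k\sqrt{2B/M}$. Adding $M^k\eta$ for each of the two offsets being compared gives (4). ∎

Drift is needed only so that the children can reuse the same parameters. This keeps their number logarithmic in $M$.

**Lemma 4.** Consider a probe obtained from the elementary one by one or more applications of Lemma 3 with a common $\tau$. Suppose it has length $L$, at most $n-1$ auxiliary parameters, and type $(r,G,\eta)$ with $\eta<1$. Then there is a finite family of designs, of length $L$ and range at most $18\sqrt n\,LG/\tau$, on which no $B$-bit estimator is $C$-tight for any $C<G/r$.

*Proof.* Take the constant parameter $\theta_n$ as the target. Give every parameter the prior radius $3G$. Use the drift bound $6G$ at resets and zero elsewhere. Each label gives one design.

Admissible trajectories have entries bounded by $9LG$. The regressors have Euclidean norm at most $2$, and the noise bounds are at least $\tau$. This proves the range bound.

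By (P2), $Y(0,G)$ and $Y(0,-G)$ are consistent with $\theta_n=G$ and $\theta_n=-G$, respectively. By (P3), some pair (label, final memory) has positive probability under both. The interval returned for this pair must contain $G$ and $-G$. On the other hand, (P1) gives $r_n^*(L)\le r$. ∎

**Theorem 2.** Let $k\ge1$ be an integer, put $M=2^{2k+5}B$, and assume

$$n\ge150\,k\,4^k\varepsilon^{-2}\ln M.$$

There is a finite family of designs, of length $L\le2M^k$ and range at most $54k2^k\sqrt n\,L/\varepsilon$, on which no $B$-bit estimator is $C$-tight for any $C<2^k/(1+\varepsilon)$. For $k=1$, these designs can be taken without drift.

*Proof.* Apply Lemma 3 to the elementary probe with $\sigma=\varepsilon/3$ and $\tau=\varepsilon/(3k)$. The assumption on $n$ gives $k(b+1)\le n-1$. The resulting type is

$$\Big(1+\frac\varepsilon3,\ \frac{2^k}{1+\varepsilon/3},\ \frac14\Big).$$

Since $(1+\varepsilon/3)^2\le1+\varepsilon$, Lemma 4 gives the claim. For $k=1$, the only reset occurs at the first instant and can be absorbed into the choice of $\theta^\circ(0)$. ∎

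**Remark 1.** The obstruction also applies to randomized point estimators. Draw the label at random and use $Y(0,\pm G)$ with a uniform sign. For each value of the estimator's coins, (P3) holds with $\eta=1/4$. Any estimate of $\theta_n$ computed from the memory and the design thus has error at least $G$ with probability at least $3/8$.

### 4.2 The trade-off between memory and tightness

The upper and lower bounds now match.

**Theorem 3.** Fix $\alpha\in(0,1)$, let $B=\lfloor N^\alpha\rfloor$, and let $N\to\infty$ with $n=n(N)$.

**(a)** If $n/\ln N\to\infty$, $n=N^{o(1)}$ and $1/\alpha$ is not an integer, then

$$\rho(n,N,B)\longrightarrow2^{\lfloor1/\alpha\rfloor}.$$

**(b)** If $n/\ln N\to\infty$ and $n=N^{o(1)}$, then $\rho_0(n,N,B)\to2$.

**(c)** If $n/\ln N\to0$, then $\rho(n,N,B)\to1$.

*Proof.* Fix $\varepsilon$, and put $k=\lfloor1/\alpha\rfloor$ and $m=\lfloor N^{1/(k+1)}\rfloor+1$. Note that $1/(k+1)<\alpha$.

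(a) With $\kappa=N^2$, Theorem 1 uses $N^{1/(k+1)+o(1)}$ bits, which is eventually less than $B$. Thus $\limsup\rho\le(1+\varepsilon)2^k$.

In Theorem 2 we have $\ln M=O(\ln N)$, so the condition on $n$ eventually holds. Since $\alpha k<1$, its designs have length $o(N)$ and range at most $N^2$ for large $N$. Extend them to length $N$ with zero regressors. This gives $\liminf\rho\ge2^k/(1+\varepsilon)$.

(b) Proposition 1 uses $N^{o(1)}$ bits. The lower bound is Theorem 2 with $k=1$.

(c) Here $K^{2n}=N^{o(1)}$, so Proposition 2 eventually uses fewer than $B$ bits. Also, $\rho\ge1$ by (2).

In each case, let $\varepsilon\to0$. ∎

For example, in the regime of (a), memories of $N^{0.6}$, $N^{0.4}$ and $N^{0.3}$ bits give the limiting ratios $2$, $4$ and $8$. Raising the memory from $N^{0.51}$ to $N^{0.99}$ brings no asymptotic gain.

In the same regime, every estimator with $N^{o(1)}$ bits has an unbounded ratio. This covers the framework of [1] with any truncation horizon, any forgetting factor, and any reference identifier whose state occupies $N^{o(1)}$ bits.

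### 4.3 Further losses on long horizons

The dimension condition in Theorem 2 keeps the ratio below $\sqrt n$. This restriction comes from the terms $a\,u_i^\top u_J$ in (5), which the noise at the leaves has to absorb. Iterating Lemma 3 lets the larger apparent noise of an earlier probe absorb them.

**Theorem 4.** For all sufficiently large $n$,

$$\rho\big(n,2^n,\lfloor2^{\sqrt n}\rfloor\big)\ge n^{\ln n/(50\ln\ln n)},$$

whereas $\rho_0(n,2^n,7n^3)\le3$.

*Proof.* The second claim is Proposition 1 with $\varepsilon=1$ and $\kappa=4^n$. For the first, put $B=\lfloor2^{\sqrt n}\rfloor$ and

$$k=\Big\lfloor\frac{\lg n}8\Big\rfloor,\qquad S=\Big\lfloor\frac{\ln n}{5\ln(4k)}\Big\rfloor,\qquad M_1=2^{2k+7}B,\qquad M_{s+1}=M_s^{4k}.$$

Starting from the elementary probe, apply Lemma 3 successively with $M=M_S,M_{S-1},\dots,M_1$. Each time use $\sigma=1/3$ and $\tau=1/(kS)$. The final type has $r=2$, $G\ge2^{(k-1)S}$, and

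$$\eta=\sum_{s=1}^S2^k\sqrt{2B/M_s}\ \prod_{j<s}\big(2M_j^k\big).$$

The first term is $1/8$. The ratio of term $s+1$ to term $s$ is $2M_s^{1/2-k}\le1/2$. Hence $\eta\le1/4$.

We have $4^k\le n^{1/4}$, $(4k)^S\le n^{1/5}$ and $\ln M_1=O(\sqrt n)$. The number of auxiliary parameters is therefore

$$O\Big(k4^k\sum_s\ln M_s\Big)=O\big(4^k(4k)^S\ln M_1\big)=O(n^{19/20}).$$

The length is at most $\prod_s(2M_s^k)=\exp(O(n^{7/10}))$, and the range in Lemma 4 is also $\exp(O(n^{7/10}))$. For large $n$ the designs fit within the prescribed dimension, horizon and range. Lemma 4 gives

$$\ln\rho\ge\big((k-1)S-1\big)\ln2=\Big(\frac1{40}+o(1)\Big)\frac{(\ln n)^2}{\ln\ln n}.\qquad∎$$

## 5. Application to a slowly varying, persistently excited system

The designs above allow jumps and leave some directions unexcited for long periods. The analysis in [1] assumes persistent excitation, and its time-varying example has constant noise and drift bounds. These conditions do not remove the loss in Theorem 2.

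**Proposition 3.** Under the hypotheses of Theorem 2, the lower bound $2^k/(1+\varepsilon)$ also holds on a family of designs with $r_v\equiv1$, with $r_\delta$ independent of time, and with

$$\gamma^{-1}I_n\preceq\sum_{j=t+1}^{t+n+1}x(j)x(j)^\top\preceq\gamma I_n \tag{7}$$

on every window of $n+1$ instants. Their length is $L\le\gamma n(\sqrt n\,B)^k$, and their range is at most $\gamma\sqrt n\,L$. The constant $\gamma$ depends only on $k$ and $\varepsilon$.

*Proof.* Use the construction of Theorem 2 with $\tau=\varepsilon/(6k)$, and put $\Omega=3G$. All trajectories used in (P2) stay in $[-\Omega,\Omega]^n$. We make three changes.

*Slow drift.* Give the entries of $(\phi_l,\psi_l)$ the constant drift bound

$$d_l=\frac{\tau}{2\sqrt n\,ML_{l-1}},$$

where $L_l$ now denotes the length of the modified $\mathcal P_l$, and $L_0=1$. Replace the reset by $\lceil2\Omega/d_l\rceil$ instants with zero regressor and zero output. During them $(\phi_l,\psi_l)$ can move to its required value, so (P2) is preserved. The lengths satisfy $L_l\le7\Omega\sqrt n\,ML_{l-1}/\tau$.

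At most $ML_{l-1}$ instants separate the end of child $J$ from the closing measurement. Along any admissible trajectory, $\omega_J$ moves by at most $\tau$ in that time. Thus (P1) holds with $r=1+2k\tau=1+\varepsilon/3$.

*Excitation.* Before each instant, insert $n$ measurements with regressors $\mathbf e_1/\Omega,\dots,\mathbf e_n/\Omega$, noise bound $1$ and output zero. Divide the drift bounds by $n+1$. The trajectories of (P2), interpolated linearly, remain consistent. Conversely, any consistent trajectory of the new design, sampled at the old instants, is consistent for the old design. Hence (P1) is preserved.

*Constant noise bound.* Multiply every closing equation by $1/\tau$. All noise bounds are now $1$, and the sum in (7) lies between $\Omega^{-2}I_n$ and $(\Omega^{-2}+4\tau^{-2})I_n$.

Every added instant has a fixed regressor and zero output, so it can be absorbed into the next update map. Thus (P3) is unchanged, and the argument of Lemma 4 gives the lower bound.

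The length is at most $(n+1)(7\Omega\sqrt n\,M/\tau)^k$. The drift bounds are at most $1$, so the range is at most $2\sqrt n(\Omega+L)/\tau$. ∎

In the regime of Theorem 3(a), these designs have length at most $N^{\alpha k+o(1)}=o(N)$. They therefore give the same limiting lower bound.

## 6. Conclusion

We have determined the asymptotic worst-case loss of interval estimators that keep $N^\alpha$ bits about past outputs, for exogenous regressors, range at most $N^2$ and $\ln N\ll n\le N^{o(1)}$. With constant parameters, the factor two of interpolatory estimation is paid once. With drifting parameters it is paid $\lfloor1/\alpha\rfloor$ times when $1/\alpha$ is not an integer, and hierarchical interpolation is asymptotically optimal.

The upper bounds count neither computation time nor the storage of regressors. They compare with the minimax radius, not with the exact interval for the observed outputs. The lower bounds remain valid if these costs are counted or that stricter comparison is used.

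Three cases remain open: integer values of $1/\alpha$, dimensions of order $\ln N$, and autoregressive regressors. In the setting of Theorem 4, a gap also remains between our lower bound and the upper bound $2^{O(\sqrt n)}$ given by Theorem 1.
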